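# EXACT VECTOR PENALTIES FROM SINGLE-OBJECTIVE DUALS FOR MULTIOBJECTIVE LINEAR FRACTIONAL PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A known rule takes the parameter of the vector $\ell_1$ penalty function to be the largest norm of the dual solutions of the single-objective problems. It preserves ε-Pareto solutions up to an error that need not vanish with ε. We determine when this error can be removed in two settings, assuming that each constraint is active at some feasible point. For linear objectives and linear constraints defining a polyhedron with a vertex, it can be removed if and only if every basic solution is feasible. The main result concerns linear fractional objectives and differentiable convex constraints that have a Slater point and define a compact set in $\mathbb R^n$, $n\ge2$. There the error can be removed if and only if the constraints are the facet constraints of a simplex, or they all vanish on the whole boundary and satisfy an explicit extremal condition. For convex quadratic constraints this leaves only simplices and ellipsoids.

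2020 *Mathematics Subject Classification.* Primary: 90C32; Secondary: 90C29, 52A20.

*Key words and phrases.* Fractional programming; ε-Pareto solutions; exact penalty functions; simplex; ellipsoid.

## 1. Introduction

An exact penalty function is useful only when one knows how large its parameter must be. For a convex program with one objective, the sup norm of a Lagrange multiplier is large enough. With several objectives the multipliers vary along the Pareto set, and one would like to fix the parameter without first finding that set.

For the scalar theory, see Zangwill [13], Han and Mangasarian [8] and Dolgopolik [5]. For vector problems, Antczak [1] uses multipliers at the Pareto point under study, and Ye [11] uses Lipschitz constants and error bounds. Approximate solutions are treated by Yokoyama [12] and Liu and Yokoyama [9].

Following [12], Gupta, Shiraishi and Yokoyama [7] solve one dual problem for each objective $\phi_i$ and take the largest multiplier norm as the parameter. We call this the *max rule*. By [7, Proposition 3.1], an ε-Pareto solution on the feasible set $S$ is then a $(\beta+3\varepsilon)$-Pareto solution of the penalized problem, where
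$$\beta_i=\inf_{x\in S}\max_k\phi_k(x)-\sup w_i$$
and $w_i$ is the $i$-th dual function. The vector $\beta$ does not depend on ε, and it is usually nonzero even for linear programs.

In this paper we ask which constraint systems allow this error to be dropped. We give a complete answer for linear objectives under linear constraints, and for linear fractional objectives under differentiable convex constraints with a compact feasible set and a Slater point. In both cases there is a dichotomy. Either the max rule loses nothing for any number of objectives, or two objectives already produce a loss that stays positive as $\varepsilon\to0$. As far as we know, the question has not been studied before.

Section 2 fixes the terminology and proves a lemma on two objectives. Section 3 treats linear programs. Section 4 contains the main result, the classification for fractional programs. It also shows that multiplying the parameter by $n$ repairs the rule on suitably scaled nondegenerate polytopes in $\mathbb R^n$, and that no smaller factor works for all such polytopes.

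## 2. Preliminaries

Let $h_1,\dots,h_m:\mathbb R^n\to\mathbb R$ be differentiable convex functions; their gradients are then continuous. Put
$$S=\{x: h_j(x)\le0,\ 1\le j\le m\},\qquad I(x)=\{j:h_j(x)=0\},\qquad P(x)=\sum_{j=1}^m\max(0,h_j(x)).$$
Throughout, $S\ne\emptyset$ and **each $h_j$ vanishes at some point of $S$**. Any other constraint can be discarded without changing $S$. An affine equation is written as two inequalities, and there is no abstract constraint. Standard facts of convex analysis are taken from [10].

We consider the problem
$$\text{(FP)}\qquad\text{Minimize }\ \Big(\frac{f_1(x)}{g_1(x)},\dots,\frac{f_p(x)}{g_p(x)}\Big)\quad\text{subject to }x\in S,$$
where $f_i,g_i$ are affine, $g_i>0$ on $S$, and $f_i/g_i$ attains its minimum $v_i^*$ on $S$. The objectives are called *linear* if all $g_i\equiv1$. The penalized problem is
$$\text{(UP)}\qquad\text{Minimize }\ (\sigma_1(x),\dots,\sigma_p(x)),\qquad \sigma_i=\frac{f_i+\rho P}{g_i},$$
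over $X=\{x:g_i(x)>0,\ 1\le i\le p\}$. Its parametric form $f_i-v_ig_i+\rho P$ is the penalty function of [7, Section 4].

A *multiplier* of the $i$-th objective is an optimal dual solution for the minimization of $f_i-v_i^*g_i$ over $S$. Explicitly, it is a vector $y^i\in\mathbb R^m_+$ with
$$f_i-v_i^*g_i+\sum_j y^i_jh_j\ge0\quad\text{on }\mathbb R^n .$$
We put $\rho_0=\max_i\|y^i\|_\infty$. Thus the duals are solved once, at $v^*$. In [7, Section 4] they are solved at a parameter that depends on the given ε-Pareto solution. For linear data, that procedure falls under Section 3.

**Definition 2.1.** Let $\varepsilon\in\mathbb R^p_+$. A feasible point $\bar x$ of a problem with objectives $\phi_i$ is an *ε-Pareto solution* if no feasible $x$ satisfies $\phi_i(x)\le\phi_i(\bar x)-\varepsilon_i$ for all $i$ with at least one strict inequality. It is a *weak Pareto solution* if no feasible $x$ satisfies $\phi_i(x)<\phi_i(\bar x)$ for all $i$.

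**Definition 2.2.** The max rule is *exact* for a class of objectives if, for any number of objectives in the class, any multipliers, any positive $\rho\ge\rho_0$ and any $\varepsilon\ge0$, every ε-Pareto solution of (FP) is an ε-Pareto solution of (UP).

**Definition 2.3.** The max rule is *weakly exact* for the class if, for any two objectives in it with a common denominator and with $\rho_0\le1$, every weak Pareto solution of (FP) is a weak Pareto solution of (UP) with $\rho=1$.

A point is a weak Pareto solution if and only if it is an ε-Pareto solution for every $\varepsilon>0$. Hence exactness implies weak exactness. Moreover, if weak exactness fails, no error term that tends to zero with ε can replace $\beta+3\varepsilon$.

**Remark 2.1.** Some restriction on the objectives is necessary. Let $n\ge2$, and let two distinct lines through a point $z\notin S$ meet the interior of $S$. The squared distances to these lines have multiplier zero. At a minimizer of their maximum on $S$, they are equal and positive. For small $\rho>0$, this weak Pareto solution is strictly dominated by $z$ after penalization.

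Let $\mathcal A$ be the set of affine functions $\ell$ that have a zero in $S$ and satisfy $\ell+P\ge0$ on $\mathbb R^n$. For $x\in S$ and $j\in I(x)$, put
$$s_j^x(u)=\nabla h_j(x)\cdot(x-u).$$
Then $h_j+s_j^x\ge0$ on $\mathbb R^n$, so $s_j^x\ge0$ on $S$. Since $\partial P(x)=\sum_{j\in I(x)}[0,1]\nabla h_j(x)$, we have
$$\ell\in\mathcal A,\ \ \ell(x)=0\iff \ell=\sum_{j\in I(x)}y_js_j^x\ \text{ with }0\le y_j\le1.\tag{2.1}$$
Such a vector $y$, extended by zeros, is a multiplier of $\ell/g$ for every denominator $g$.

**Lemma 2.1.** *Let $g$ be affine and positive on $S$. Assume that $S$ is compact, or that $S$ is a polyhedron and $g\equiv1$. If the max rule is weakly exact for objectives with denominator $g$, then*
$$T\ell:=\ell-\big(\min_S \ell/g\big)\,g\in\mathcal A\qquad\text{for every }\ell\in\operatorname{conv}\mathcal A .$$

*Proof.* First let $\ell=\lambda\ell_1+(1-\lambda)\ell_2$ with $\ell_1,\ell_2\in\mathcal A$ and $0\le\lambda\le1$. Let $t=\min_S\ell/g$ be attained at $\bar x$, and suppose that $T\ell\notin\mathcal A$. The convex function $T\ell+P$ vanishes at $\bar x$ and takes a negative value. It is therefore negative at some $x$ so close to $\bar x$ that $g(x)>0$. The numbers $c_i=(\ell_i(x)+P(x))/g(x)$ satisfy
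$$c_i\ge0,\qquad \lambda c_1+(1-\lambda)c_2<t .$$

Let $x'$ minimize $\max_i(\ell_i/g-c_i)$ over $S$. Then $x'$ is a weak Pareto solution for $(\ell_1/g,\ell_2/g)$, and the minimum value $\delta$ is positive. If only one index $i$ attained the maximum at $x'$, then $x'$ would be a local, hence global, minimizer of $\ell_i/g$ on $S$. This would give $\delta=-c_i\le0$. So both indices attain it, and $x$ strictly dominates $x'$ in (UP) with $\rho=1$. By (2.1), this contradicts weak exactness.

The general case follows by induction, because $T(\lambda\ell'+(1-\lambda)\ell'')=T(\lambda T\ell'+(1-\lambda)\ell'')$. □

## 3. Characterization of Exactness for Linear Programs

In this section $h_j(x)=a_j\cdot x-b_j$, and the $a_j$ span $\mathbb R^n$; equivalently, $S$ has a vertex. A *basic solution* is a point, feasible or not, at which $n$ constraints with linearly independent $a_j$ hold with equality.

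We use two facts about the Euler characteristic.

* There is a linear functional $\chi$ on the span of the indicator functions of compact convex sets such that $\chi(1_K)=1$ for each nonempty such set $K$ [2, Section I.7].
* If $Q$ is a polyhedron with a vertex, then $\sum_F(-1)^{\dim F}=1$, where $F$ runs over its nonempty bounded faces.

The second fact is Euler's relation for a truncation of $Q$ by a distant hyperplane, in which the remaining faces cancel in pairs.

**Theorem 3.1.** *The following are equivalent.*

(a) *The max rule is weakly exact for linear objectives.*

(b) *Every basic solution is feasible.*

(c) *The max rule is exact for linear objectives, even if the multipliers are replaced by arbitrary vectors $y^i\ge0$ with $\inf_{\mathbb R^n}(f_i+\sum_jy_j^ih_j)>-\infty$.*

In particular, (c) covers the approximate dual solutions used in [7].

*Proof.* (a)⇒(b). By Lemma 2.1, the set
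$$E=\{-\nabla\ell:\ell\in\mathcal A\}=\bigcup_{x\in S}\partial P(x)$$
is convex. For a nonempty face $F$ of $S$, let $I(F)$ be the set of constraints active on all of $F$, and let $K_F=\sum_{j\in I(F)}[0,1]a_j$. Then $K_F=\partial P(x)$ for $x$ in the relative interior of $F$. So $E=\bigcup_FK_F$ is compact.

Let $c\in E$. The function $P(x)-c\cdot x$ attains its global minimum in $S$. Its minimizers in $S$ form the face $F_c$ on which $c\cdot x$ is largest. Thus $c\in K_F$ if and only if $F\subset F_c$. Euler's relation for $F_c$ gives
$$1_E=\sum_{F\text{ bounded}}(-1)^{\dim F}1_{K_F}.$$

Fix $d\in\mathbb R^n$. Multiply this identity by the indicator of $\{c:c\cdot d\ge t\}$, apply $\chi$, and integrate over $t>0$. Since all the sets contain $0$, we obtain
$$\max_{c\in E}c\cdot d=\sum_{F\text{ bounded}}(-1)^{\dim F}\sum_{j\in I(F)}\max(0,a_j\cdot d)=\sum_{j=1}^m\max(0,a_j\cdot d).$$
The last step is Euler's relation for the nonempty faces $S\cap\{h_j=0\}$.

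The maximum on the left is attained in some $K_F$, so this $I(F)$ contains every $j$ with $a_j\cdot d>0$. Given $n$ independent vectors $a_j$, choose $d$ with $a_j\cdot d=1$ for each of them. The corresponding constraints are then active at a common point of $S$, which is their basic solution.

(b)⇒(c). Fix $x\in\mathbb R^n$ and let
$$Q=\{z:\ h_j(z)\ge0\text{ if }h_j(x)\ge0,\ \ h_j(z)\le0\text{ if }h_j(x)<0\}.$$
Write $x=\hat x+d$, where $\hat x$ is a convex combination of vertices of $Q$ and $d$ is in the recession cone of $Q$. By (b), $\hat x\in S$. If $h_j(x)\ge0$, then $h_j(\hat x)=0$. Otherwise $a_j\cdot d\le0$. In both cases $h_j(x)-h_j(\hat x)\le\max(0,h_j(x))$.

The affine function $f_i+\sum_jy^i_jh_j$ is bounded below, hence constant. Therefore
$$f_i(\hat x)=f_i(x)+\sum_jy^i_j\big(h_j(x)-h_j(\hat x)\big)\le\sigma_i(x),\qquad1\le i\le p .$$
So if $x$ violates the ε-Pareto optimality of a point of $S$ in (UP), then $\hat x$ violates it in (FP).

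(c)⇒(a) was noted in Section 2. □

**Remark 3.1.** When described by their facets, products of simplices and the pyramid over a square satisfy (b). Among polygons, only triangles and parallelograms do. For a full-dimensional polytope, (b) forces the constraint hyperplanes to enclose exactly one bounded region. Such arrangements are classical: by Zaslavsky [14] and Brylawski [3], their matroids, with the hyperplane at infinity included, are series-parallel. The nearest rigidity statement we know is that of Fujino and Sato [6, Proposition 5.3] on toric varieties whose effective divisors are all nef, which leads to products of simplices. None of these results is used here.

**Example 3.1.** Let $w>0$, $h_0=-wx_2$ and $h_\pm=\pm x_1-x_2-1$. Take the linear objectives $f_\pm=-h_0-h_\pm$. Then $\rho_0=1$ and $\beta=(1,1)$. The origin is a Pareto solution with value $(1,1)$. At the infeasible basic solution $(0,-1)$ we have $\sigma_\pm=(\rho-1)w$. So the loss $\beta$ does occur at $\rho=\rho_0$, and the origin remains dominated for every $\rho<1+1/w$.

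## 4. Exactness Conditions for Fractional Programs

In this section **$n\ge2$, $S$ is compact, and there is a point $x_0$ with $h_j(x_0)<0$ for all $j$**. The $h_j$ are differentiable and convex, and exactness refers to linear fractional objectives. Unlike [7], we assume Slater's condition; it guarantees that every objective has a multiplier.

We identify an affine function with a linear function on $\mathbb R^{n+1}$ through $[u]=(u,1)$, and we use the norm $\|\ell\|=\max_S|\ell|$. Let $\mathcal B$ be the set of affine $\ell$ with $\min_S\ell=0$. By the Karush–Kuhn–Tucker theorem, if $\ell\in\mathcal B$ vanishes at $x\in S$, then $\ell$ is a nonnegative combination of the $s_j^x$, $j\in I(x)$. Hence
$$\nu(\ell)=\min\{\rho\ge0:\ell+\rho P\ge0\text{ on }\mathbb R^n\}$$
is finite on $\mathcal B$, and it is positive for $\ell\neq0$. The set $\mathcal A=\{\ell\in\mathcal B:\nu(\ell)\le1\}$ is closed, and it is bounded by (2.1). Define
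$$\psi(u)=\max_{\ell\in\mathcal A}\ell(u)\quad(u\in S),\qquad\qquad\omega(\ell)=\max_{u\in S}\frac{\ell(u)}{\psi(u)}\quad(\ell\text{ affine}).$$
The function $\psi$ is convex and continuous. It is positive, because at each point of $S$ some member of $\mathcal B$ is positive. The function $\omega$ is convex and continuous, and $\omega\le\nu$ on $\mathcal B$.

The following proposition removes the objectives from the question.

**Proposition 4.1.** *Weak exactness and exactness of the max rule are both equivalent to*
$$\nu=\omega\quad\text{on }\mathcal B.\tag{4.1}$$

*Proof.* Assume weak exactness, and let $\ell\in\mathcal B$ with $\omega(\ell)<1$. Then $\ell<\psi$ on $S$. By the minimax theorem there is $\ell'\in\operatorname{conv}\mathcal A$ such that $g=\ell'-\ell$ is positive on $S$. We have $\min_S\ell'/g=1$, so Lemma 2.1 gives $\ell=\ell'-g\in\mathcal A$. By homogeneity, (4.1) follows.

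Now assume (4.1) and fix $x\in X$. Let $B=\operatorname{conv}\{[u]/\psi(u):u\in S\}$. We claim that the compact convex set $[x]+P(x)B$ meets the closed convex cone generated by $\{[u]:u\in S\}$. If not, separation gives an affine $\ell$, nonnegative on $S$, with $\ell(x)+P(x)\omega(\ell)<0$. This inequality persists when $\min_S\ell$ is subtracted from $\ell$, and it then contradicts (4.1).

Thus $[x]+P(x)b=t[\hat x]$ for some $b\in B$, $\hat x\in S$ and $t\ge1$. Consequently
$$t\varphi(\hat x)\le\varphi(x)+P(x)\quad\text{for every affine }\varphi\text{ with }\varphi\le\psi\text{ on }S.\tag{4.2}$$

Let $\rho\ge\rho_0$ be positive. Then $(f_i-v_i^*g_i)/\rho\in\mathcal A$, so $v_i:=\sigma_i(x)\ge v_i^*$. Hence $\varphi=(f_i-v_ig_i)/\rho$ is at most $\psi$ on $S$, and the right side of (4.2) is zero. This gives $f_i(\hat x)/g_i(\hat x)\le\sigma_i(x)$ for all $i$, which proves exactness. □

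We next study the geometry imposed by (4.1). For $x\in\partial S$, the gradients $\nabla h_j(x)$, $j\in I(x)$, are nonzero. Divide $I(x)$ into classes according to their directions. For each class $J$, we call $\ell=\sum_{j\in J}s_j^x$ a *wall at $x$*.

If $s_j^x(z)=0$ for some $z\in S$, then $z$ minimizes $h_j+s_j^x$, so $j\in I(z)$ and $s_j^z=s_j^x$. Applying this in both directions, we see that a wall $\ell$ is a wall at each of its zeros in $S$, always with the same class. We denote this class by $J(\ell)$.

Two distinct walls are *adjacent* if they have a common zero in $S$. Their classes are then disjoint. By (2.1), the members of $\mathcal A$ that vanish at $x$ are the combinations of the walls at $x$ with coefficients in $[0,1]$. For a wall $\ell$, put
$$U(\ell)=\{u\in S:\ell(u)=\psi(u)\}.$$
This set is compact and convex, since $\psi-\ell$ is convex and nonnegative.

**Lemma 4.1.** *Assume* (4.1).

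(i) *For every wall $\ell$, we have $\omega(\ell)=1$ and $U(\ell)\neq\emptyset$, and every wall adjacent to $\ell$ vanishes on $U(\ell)$.*

(ii) *For each $J$, the walls with class $J$ form a compact set. Hence the set of all walls is compact, and $J(\cdot)$ is locally constant on it.*

*Proof.* (i) Let $\ell_1,\dots,\ell_k$ be the walls at a point $x$. They are pairwise nonproportional and positive at $x_0$, so they generate a pointed cone. Suppose that $\ell_1$ spans an extreme ray of it. Then $t\ell_1\notin\mathcal A$ for $t>1$. So $\omega(\ell_1)=\nu(\ell_1)=1$ and $U(\ell_1)\ne\emptyset$. For $u\in U(\ell_1)$,
$$\ell_1(u)=\psi(u)\ge\ell_1(u)+\dots+\ell_k(u),$$
so $\ell_a(u)=0$ for $a\ne1$.

It follows that no $\ell_a$ with $a\neq1$ is a nonnegative combination of these walls in which $\ell_1$ has a positive coefficient. But every $\ell_a$ is a nonnegative combination of the extreme walls. Hence all the walls at $x$ are extreme. Since $x$ was arbitrary, (i) follows.

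(ii) Take walls $\ell^k$ with class $J$ at points $x_k$, and pass to a subsequence with $x_k\to x$. Then $\ell^k\to\ell=\sum_{j\in J}s_j^x$, and the gradients $\nabla h_j(x)$, $j\in J$, have the same direction. Thus $\ell=t\ell'$ for a wall $\ell'$ with $J(\ell')\supset J$, where $t<1$ unless $J(\ell')=J$. By (i) and the continuity of $\omega$, we get $t=\omega(\ell)=1$. □

By (i), two distinct walls adjacent to $\ell$ are adjacent to each other. So "equal or adjacent" is an equivalence relation. We call its equivalence classes *clusters*; they are finite because their walls have disjoint classes. If $\ell_1,\dots,\ell_r$ is a cluster and $u_a\in U(\ell_a)$, then
$$\ell_a(u_a)=\psi(u_a)>0,\qquad \ell_b(u_a)=0\quad(b\ne a).\tag{4.3}$$
In particular, the walls of a cluster are linearly independent, and $r\le n+1$.

Let $\mathcal P$ be the set of ordered pairs of adjacent walls. It is compact by (ii), since common zeros and disjointness of classes pass to limits.

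**Lemma 4.2.** *Assume* (4.1). *Let $(\ell_1,\ell_2)\in\mathcal P$ and $\delta>0$. Every $\ell\in\mathcal B$ close enough to $\ell_1+\ell_2$ has the form $\ell=\sum_ay_a\ell_a'$, where the $\ell'_a$ are distinct walls with a common zero in $S$, all $y_a\ge0$, and*
$$\|\ell'_a-\ell_a\|\le\delta\quad(a=1,2),\qquad y_a\le1\quad(a>2).$$

*Proof.* Let $\ell^k\to\ell_1+\ell_2$ in $\mathcal B$. It suffices to find a subsequence of the stated form. Write $\ell^k$ as a nonnegative combination of the walls at one of its zeros $x_k\in S$. By (4.3), the coefficients are at most $\omega(\ell^k)$, so they are bounded.

Pass to a subsequence along which the number of walls is constant and the points, walls and coefficients converge. By Lemma 4.1(ii), the limits are distinct walls at $x=\lim x_k$. Since $\ell_1+\ell_2$ vanishes at $x$, both $\ell_1$ and $\ell_2$ are walls at $x$. By linear independence they are among the limits, and the other coefficients tend to zero. □

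The next two lemmas show that a corner of $S$ cannot bend. We use Clarke's multiplier rule [4, Theorem 6.1.1] in the following form. If a point locally minimizes $F_0$ subject to $F_1=\dots=F_k=0$, where all the functions are locally Lipschitz, then $0\in\sum_{i=0}^k t_i\partial F_i$ at that point for some nonzero $(t_0,\dots,t_k)$.

**Lemma 4.3.** *Assume* (4.1). *Let $u\in S$, and let $(\ell_1,\ell_2)$ be a local minimizer of $\ell_1(u)+\ell_2(u)$ on $\mathcal P$. Then there are a common zero $x\in S$ of $\ell_1,\ell_2$ and points $u_a\in U(\ell_a)$ such that*
$$u=(1-\theta_1-\theta_2)x+\theta_1u_1+\theta_2u_2,\qquad\theta_a=\frac{\ell_a(u)}{\psi(u_a)}.$$

*Proof.* Take $0<\delta<\frac12\min_S\psi$ so small that $(\ell_1,\ell_2)$ is a minimizer among the pairs whose members are within $\delta$ of $\ell_1$ and $\ell_2$, respectively. For $a=1,2$, let $U_a^\delta$ be the union of the sets $U(\ell')$ over all walls $\ell'$ with $\|\ell'-\ell_a\|\le\delta$. This set is compact. Put
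$$\omega_a(\ell)=\max_{z\in U_a^\delta}\frac{\ell(z)}{\psi(z)},\qquad\mu(\ell)=\min_S\ell .$$
We claim that $\bar\ell=\ell_1+\ell_2$ is a local solution of
$$\text{Minimize }\ \ell(u)\quad\text{subject to}\quad\mu(\ell)=0,\quad\omega_1(\ell)=\omega_2(\ell)=1.\tag{4.4}$$

It is feasible because $\bar\ell\in\mathcal A$ and $\bar\ell=\psi$ on each $U(\ell_a)$. Let $\ell$ be feasible and close to $\bar\ell$, and write it as in Lemma 4.2. Evaluation on $U(\ell_a')\subset U_a^\delta$ gives $y_a\le\omega_a(\ell)=1$ for $a=1,2$. Thus all the coefficients are at most $1$.

For $z\in U_1^\delta$ we have $\ell'_1(z)\ge\psi(z)-2\delta>0$. If $y_1<1$, then
$$\ell(z)\le\sum_a\ell'_a(z)-(1-y_1)\ell_1'(z)<\psi(z)\qquad(z\in U_1^\delta),$$
contrary to $\omega_1(\ell)=1$. So $y_1=1$, and likewise $y_2=1$. Hence $\ell(u)\ge\ell_1'(u)+\ell_2'(u)\ge\bar\ell(u)$, which proves the claim.

The function $\mu$ is concave and the $\omega_a$ are convex, with
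$$\partial\mu(\bar\ell)=\{[x]:x\in S,\ \bar\ell(x)=0\},\qquad\partial\omega_a(\bar\ell)\subset\operatorname{conv}\{[z]/\psi(z):z\in U_a^\delta\}.$$
Apply the multiplier rule to (4.4), normalize the multipliers, and let $\delta\downarrow0$ along a sequence for which all the terms converge. The compact sets $U_a^\delta$ decrease to $U(\ell_a)$. The set $\{[z]/\psi(z):z\in U(\ell_a)\}$ is convex, because $\psi=\ell_a$ on the convex set $U(\ell_a)$. We obtain
$$\alpha[u]=\tau[x]+t_1\frac{[u_1]}{\psi(u_1)}+t_2\frac{[u_2]}{\psi(u_2)},$$
where $(\alpha,\tau,t_1,t_2)\ne0$, $x\in S$, $\bar\ell(x)=0$ and $u_a\in U(\ell_a)$.

Applying $\ell_a$ gives $t_a=\alpha\ell_a(u)$. The last coordinate then gives $\tau=\alpha(1-\theta_1-\theta_2)$. Hence $\alpha\ne0$, and division by $\alpha$ finishes the proof. □

**Lemma 4.4.** *Assume* (4.1). *Let $\mathcal Q\subset\mathcal P$ be nonempty, open and closed in $\mathcal P$, and invariant under reversal of pairs. If $\mathcal Q$ contains at most one pair from each cluster, up to order, then it contains only one pair, up to order.*

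*Proof.* By compactness, choose $(k_1,k_2)\in\mathcal Q$ and $u\in U(k_1)$ with $\psi(u)$ as small as possible. Let $(\ell_1,\ell_2)$ be any minimizer of $\ell_1(u)+\ell_2(u)$ on $\mathcal Q$, and apply Lemma 4.3. The choice of $u$ gives $\psi(u_a)\ge\psi(u)$ for $a=1,2$. Since $\ell_1+\ell_2\in\mathcal A$,
$$\theta_1+\theta_2\le\frac{\ell_1(u)+\ell_2(u)}{\psi(u)}\le1 .$$
So $u$ is a convex combination of $x,u_1,u_2$.

The wall $k_2$ is nonnegative on $S$ and vanishes at $u$. It therefore vanishes at one of these three points, each of which is a zero of $\ell_1$ or $\ell_2$. Thus $k_2$ is in the cluster of $\ell_1$ and $\ell_2$, and the hypothesis gives $\{\ell_1,\ell_2\}=\{k_1,k_2\}$.

The minimum value is therefore $k_1(u)+k_2(u)=\psi(u)$. But $\psi(u)$ is also an upper bound for the value of every pair. So every pair in $\mathcal Q$ is a minimizer, and hence equals $\{k_1,k_2\}$. □

We now establish the main result.

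**Theorem 4.1.** *Let $n\ge2$. Let $h_1,\dots,h_m$ be differentiable convex constraints that have a Slater point, define a compact set $S$, and each vanish somewhere on $S$. The max rule is exact for linear fractional objectives if and only if one of the following holds.*

(A) *$S$ is a simplex, and the zero set of each $h_j$ in $S$ is a facet.*

(B) *Every $h_j$ vanishes on all of $\partial S$ and, with $h=\sum_jh_j$, each $x\in\partial S$ maximizes the function $z\mapsto\nabla h(z)\cdot(z-u)$ on $\partial S$ for some $u\in S$.*

*In all other cases the rule is not even weakly exact.*

*Proof.* By Proposition 4.1, we must show that (4.1) holds if and only if (A) or (B) holds.

*Step 1: simplices.* Assume (A). If $x$ is in the relative interior of the facet of $h_j$, then $s_j^x$ vanishes on that facet. Hence the walls are positive multiples $\ell_1,\dots,\ell_{n+1}$ of the barycentric coordinates. Every $\ell\in\mathcal B$ equals $\sum_ay_a\ell_a$ with $\min_a y_a=0$, so $\nu(\ell)\le\max_ay_a$. At the vertex $u_a$ where $\ell_a$ is positive, $\psi(u_a)=\ell_a(u_a)$. Thus $\omega(\ell)\ge\max_a y_a$, and (4.1) holds.

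*Step 2: a common boundary.* Suppose that every $h_j$ vanishes on $\partial S$. Convexity along rays from $x_0$ gives $S=\{h_j\le0\}$ for each $j$. So the normal cone at each $x\in\partial S$ is a ray, and the only wall at $x$ is $\ell_x(u)=\nabla h(x)\cdot(x-u)$. The set $\mathcal B$ consists of the nonnegative multiples of the $\ell_x$. Moreover $\nu(\ell_x)=1$ and $\psi=\max_{z\in\partial S}\ell_z$. In this situation (4.1) is precisely the extremal condition in (B).

For the rest of the proof, assume (4.1). Let $Z_J$ be the set of boundary points at which some wall has class $J$. These sets are closed, by Lemma 4.1(ii).

*Step 3: no adjacent walls.* If $\mathcal P=\emptyset$, then each boundary point has exactly one wall. The sets $Z_J$ partition the connected set $\partial S$, so $I(x)$ is constant on $\partial S$. Since each constraint is active somewhere, all of them vanish on $\partial S$. Step 2 gives (B).

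*Step 4: adjacent walls.* Let $\mathcal P\neq\emptyset$. We show that some cluster has $n+1$ members. Suppose not, and take a cluster $\ell_1,\dots,\ell_r$ with $2\le r\le n$.

The adjacent pairs with classes $J(\ell_1),J(\ell_2)$, in either order, form a set $\mathcal Q$ as in Lemma 4.4. Indeed, classes are locally constant, and they are distinct within a cluster. So $\{\ell_1,\ell_2\}$ is the only such pair. By Lemma 4.2 with small $\delta$, every $\ell\in\mathcal B$ near $\ell_1+\ell_2$ is then a nonnegative combination of $\ell_1,\dots,\ell_r$.

For each $c\in\mathbb R^n$, the function $u\mapsto c\cdot u-\min_{z\in S}c\cdot z$ belongs to $\mathcal B$, and it depends continuously on $c$. It follows that
$$\nabla\ell_1+\nabla\ell_2\in\operatorname{int}\operatorname{cone}\{\nabla\ell_1,\dots,\nabla\ell_r\}.$$
As $r\le n$, these gradients must form a basis, and an interior point of their cone has all its coordinates positive. Hence $r=n=2$.

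Now every cluster has at most two members, so Lemma 4.4 applies to $\mathcal Q=\mathcal P$. Thus $\ell_1,\ell_2$ are the only adjacent walls. They have a single common zero $x$. The sets $Z_J$ partition the connected arc $\partial S\setminus\{x\}$, so only one class occurs on it. However, this arc contains both $U(\ell_2)\subset Z_{J(\ell_1)}$ and $U(\ell_1)\subset Z_{J(\ell_2)}$. This is a contradiction.

So there is a cluster $\ell_1,\dots,\ell_{n+1}$. By (4.3), points $u_a\in U(\ell_a)$ are the vertices of a simplex $\Delta$, and the $\ell_a$ are positive multiples of its barycentric coordinates. Hence
$$\Delta\subset S\subset\{u:\ell_a(u)\ge0\text{ for all }a\}=\Delta .$$
Every boundary point is a zero of some $\ell_a$, so there are no other walls. Each $j$ therefore lies in exactly one $J(\ell_a)$, and its zero set in $S$ is the corresponding facet. This is (A). □

**Corollary 4.1.** *In the setting of Theorem 4.1, let the $h_j$ be convex polynomials of degree at most two. The max rule is exact for linear fractional objectives if and only if* (A) *holds, or $S$ is an ellipsoid and the $h_j$ are positive multiples of one another.*

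*Proof.* Under (B), each set $\{h_j\le0\}$ equals $S$ and is bounded, so $h_j$ has a positive definite Hessian. In suitable affine coordinates $S$ is the unit ball. Each $h_j$ vanishes on the unit sphere, so it is a positive multiple of $|x|^2-1$. Conversely, for such constraints $\nabla h(z)\cdot z$ is constant on the sphere, so (B) holds with $u=0$. □

**Example 4.1.** The unit square, with its four usual constraints, satisfies Theorem 3.1(b) but neither (A) nor (B). Take $f_1=x_1+x_2$, $f_2=1-x_1+x_2$ and $g_1=g_2=2-x_2$. Then $\rho_0=1$. For every $\rho<5/4$, the Pareto solution $(\frac12,0)$ is strictly dominated in (UP) by $(\frac12,-t)$, $t>0$.

**Example 4.2.** The extremal condition in (B) is not automatic. It holds with $u=0$ for $h=x_1^4+x_2^4-1$. For $h=x_1^2+x_2^4-1$, the function to be maximized is
$$2+2z_2^4-2z_1u_1-4z_2^3u_2.$$
If $(1,0)$ is a maximizer, comparison with $(0,\pm1)$ forces $u=(-1,0)$. The value at $(1,0)$ is then $4$, whereas the value at $z_1=\frac12$ is $\frac92$. So the condition fails.

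Our last result measures how much the parameter must be increased on a polytope. Affine constraints are called *nondegenerate* if at most $n$ of them are active at each feasible point. Part (i) adapts the Slater point estimate of Zangwill [13]. Part (ii) shows that its constant cannot be improved by any scaling.

**Theorem 4.2.** (i) *Let the constraints be affine, nondegenerate and scaled so that $h_j(x_0)=-1$. For linear fractional objectives and any positive $\rho\ge n\rho_0$, every ε-Pareto solution of* (FP) *is an ε-Pareto solution of* (UP).

(ii) *For each $0<\kappa<n$ there is a nondegenerate system defining a polytope in $\mathbb R^n$ with the following property. For every positive scaling of the constraints, there are $n$ linear objectives, with multipliers, such that some weak Pareto solution is strictly dominated in* (UP) *with $\rho=\kappa\rho_0$.*

*Proof.* (i) The affine function $f_i-v_i^*g_i+\sum_jy_j^ih_j$ is nonnegative, hence constant. Evaluation at a minimizer of $f_i/g_i$ shows that it is zero and that $y^i$ has at most $n$ nonzero entries. So $(f_i-v_i^*g_i)(x_0)=\|y^i\|_1\le\rho$.

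For $x\in X$, the point $\hat x=(x+P(x)x_0)/(1+P(x))$ is feasible. Put $\varphi=f_i-\sigma_i(x)g_i$. Since $\sigma_i(x)\ge v_i^*$, we have $\varphi(x_0)\le\rho$. Thus
$$(1+P(x))\varphi(\hat x)\le\varphi(x)+\rho P(x)=0,$$
that is, $f_i(\hat x)/g_i(\hat x)\le\sigma_i(x)$ for every $i$.

(ii) Choose $\delta\in(0,\pi/4)$ with $n\cos2\delta>\kappa$. Choose unit vectors $e_1,\dots,e_m$, no $n+1$ of them in an affine hyperplane, such that every unit vector is within angle $\delta$ of one of them. The system $e_j\cdot x\le1$ is nondegenerate. Its solution set $S$ contains the unit ball and lies in the ball of radius $1/\cos\delta$.

For a vertex $x$ of $S$, let $z_x$ be the sum of the $n$ vectors $e_j$ active at $x$. If $x$ maximizes $e\cdot x$ on $S$ for a unit vector $e$, then $e$ and these $e_j$ are all within angle $\delta$ of $x$. So $e\cdot z_x\ge n\cos2\delta$. Hence the polytope $Z=\operatorname{conv}\{z_x\}$ contains the ball of radius $n\cos2\delta$.

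Let $h_j=w_j(e_j\cdot x-1)$, and number the positive weights so that $w_1$ is the smallest. There is $\tau>\kappa$ such that $\tau e_1$ lies in a facet $Z\cap\{z:z\cdot d=1\}$ of $Z$. Write $\tau e_1$ as a convex combination of vertices $z_1,\dots,z_n$ of this facet, and put $f_i(x)=-w_1z_i\cdot x$. These objectives have multipliers whose nonzero entries are $w_1/w_j$, so $\rho_0\le1$.

The point $e_1$ minimizes a convex combination of the $f_i$ on $S$, so it is a weak Pareto solution. Only the first constraint is active there, and $e_1\cdot d=1/\tau$. For small $t>0$ and $\rho\le\kappa$,
$$\sigma_i(e_1+td)=f_i(e_1)-w_1t(1-\rho/\tau)<f_i(e_1),\qquad1\le i\le n.\qquad\square$$

## Concluding remarks

An error term independent of ε, such as $\beta$ in [7], is unavoidable for most constraint systems. It is needed even when Slater's condition holds, the data are linear, and the duals are solved exactly. In the exceptional cases, the proofs give more than exactness. Each point $x$ can be replaced by a feasible point $\hat x$, chosen independently of the objectives, whose objective values do not exceed the penalized values at $x$.

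We have not classified nondifferentiable constraints, abstract constraints, or nonlinear constraints combined with linear objectives only. The last case needs a different argument, since Proposition 4.1 depends on a free choice of the denominator.
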